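# The Progressive IP Shrinkage Algorithm for Affine Heaviside Composite Problems Has No Computable Bound on Its Convergence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Liu, Wang and Pang solve mixed-signed Heaviside composite problems by an iterative decomposed shrinkage algorithm (IDSA), whose subproblems are handled by full or by progressive integer programming (PIP). Their convergence theorems place a hypothesis on the limit of the run. We show that, in exact arithmetic, this hypothesis is undecidable from the input. Even when it holds, no computable function of the input length bounds the number of iterations needed to approach the limit. For the PIP version with its quantile rule, one rational instance with 18 variables, a linear objective and affine inner functions proves both statements. It works for all shrinkage ratios in a prescribed compact subinterval of $(1,\infty)$. For the full IP version, we prove the same statements with a concave quadratic objective, for every rational schedule whose ratios have least period at least three. Conversely, suppose that the objective is linear, the inner functions are affine, the ratios are periodic, and either full IP is used or the PIP thresholds are given a positive floor. Then the iterates eventually lie on a ray, which is computable from rational data under fixed tie-breaking rules.

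## 1 Introduction

We study how much can be guaranteed about the shrinkage algorithms of [1] for the affine Heaviside composite optimization problem (A-HSCOP). The local theory of such problems was developed in [2, 3]. The PIP method was introduced in [4] for nonnegative coefficients. Negative coefficients destroy semicontinuity, and [1] restores it by an approximation whose parameter $\varepsilon$ is driven to zero. The convergence theorems of [1] give no rate, and they apply only if the accumulation point satisfies a sign condition. Two improvements suggest themselves: to express that condition in terms of the input, and to bound the number of iterations when it holds. We prove that neither is possible in general, and we identify a class in which both are.

Earlier negative results are of a different kind. Those of [5, 6] concern the hardness of finding or recognizing local solutions, independently of any method. Tao [7] shows that a method with a vanishing smoothing parameter need not converge. Iterations without effective convergence appear in [8, 9], in the setting of general computable functions. Here all data are finitely many rational numbers, the objective never decreases along the run, and the problem itself can be solved by finite enumeration. Closest in spirit are [10, 11], where following the simplex method is shown to be NP-hard or PSPACE-hard. We know of no published lower bound for IDSA.

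Some ingredients are borrowed. Simulating machines by piecewise affine maps goes back to [12, 13], and running a simulation on shrinking sections of a cone to [14]. That cycles of three or more projections have no variational description is shown in [15]. Our main task is to make an ascent method perform such a cycle.

### 1.1 Problem formulation and a sketch of the results

Write $H=\mathbf 1_{[0,\infty)}$. The problem is

$$
\begin{array}{ll}
\underset{x\in P}{\textbf{maximize}} & \theta(x)\triangleq c(x)+\sum_j\psi_{0j}H(\phi_{0j}(x))\\[4pt]
\textbf{subject to} & A_{i\bullet}x+\sum_j\psi_{ij}H(\phi_{ij}(x))\ge\eta_i,\qquad i=1,\dots,I.
\end{array}\tag{1}
$$

Throughout, $P$ is a polytope, each $\psi_{ij}$ is nonzero, and each $\phi_{ij}$ is affine. The decomposition step of IDSA is then vacuous. We consider schedules $\{\varepsilon_\nu\}$ with

$$
1<\lambda_-\le\lambda_\nu\triangleq\varepsilon_{\nu-1}/\varepsilon_\nu\le\lambda_+ .\tag{2}
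$$

The experiments of [1] use $\lambda_\nu=10$.

A point $\bar x$ satisfies *local sign invariance* (LSI) if every $\phi_{ij}$ with $\psi_{ij}<0$ and $\phi_{ij}(\bar x)=0$ is nonnegative near $\bar x$. Theorem 6 of [1], on the full IP version, assumes LSI at the accumulation point. Theorem 7 of [1], on the PIP version, assumes that no $\phi_{ij}$ with $\psi_{ij}<0$ vanishes there, and that the final thresholds of the inner loops stay away from zero.

We call a run *regular* if it converges, no $\phi_{ij}$ with $\psi_{ij}<0$ vanishes at its limit, and all its thresholds (if any) are bounded away from zero. A regular run meets all of these hypotheses. Our results are as follows.

- **The PIP version (Theorem 3).** On one instance with linear $c$, IDSA-PIP simulates a counter machine whose input is encoded in $x^0$. If the machine halts, the run is regular and reaches the unique maximizer after about four iterations per machine step. Otherwise it converges to an infeasible point.

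- **The full IP version (Theorem 5).** The same behavior occurs with a concave quadratic $c$, for any rational schedule whose ratios have least period at least three. An example is $1,\frac12,\frac15,\frac1{10},\frac1{20},\frac1{50},\dots$.

- **The computable case (Theorem 7).** Let $c$ be linear, and use either full IP or PIP with a floor under its thresholds. Then $x^{\nu+1}=x^\infty+\varepsilon_\nu d$ for all large $\nu$. With rational data, periodic ratios and fixed tie-breaking, this formula can be computed.

Thus, for linear objectives and the schedule used in [1], passing from full IP to PIP turns a decidable question about the run into an undecidable one. These are worst-case statements in exact arithmetic, and they do not concern typical performance on classification data.

Section 2 specifies the algorithms, and Section 3 simulates a counter machine by nearest-point maps. The lower bounds are proved in Section 4 and the computable case in Section 5.

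## 2 The Algorithms: Margins, Thresholds and Locks

The *margin* of a term is

$$
g^\varepsilon_{ij}(x)\triangleq\begin{cases}\phi_{ij}(x)&\text{if }\psi_{ij}>0,\\ -\phi_{ij}(x)-\varepsilon&\text{if }\psi_{ij}<0.\end{cases}
$$

For a binary vector $z$, put $\omega_i(z)=\sum_j(|\psi_{ij}|z_{ij}-\psi_{ij}^-)$, where $\psi^-=\max(-\psi,0)$. Each $\omega_i$ is nondecreasing in $z$. Define the polytope

$$
Q_z(\varepsilon)\triangleq\{x\in P\mid g_{ij}^\varepsilon(x)\ge0\text{ whenever }z_{ij}=1;\ \ A_{i\bullet}x+\omega_i(z)\ge\eta_i\text{ for }i\ge1\}.
$$

With a proximal parameter $\rho>0$, the subproblem of iteration $\nu$ in [1] is

$$
\underset{z;\ x\in Q_z(\varepsilon_\nu)}{\textbf{maximize}}\quad c(x)+\omega_0(z)-\frac\rho2\|x-x^\nu\|^2 .\tag{3}
$$

The starting point $x^0$ must lie in some $Q_z(\varepsilon_0)$. As in the convergence theorems of [1], the outer iteration continues indefinitely. We distinguish three algorithms.

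**IDSA-IP** [1, Algorithm 1] takes $x^{\nu+1}$ from a global solution of (3).

**IDSA-PIP** [1, Algorithms 2 and 3] starts from the incumbent $\hat x=x^\nu$ and makes one or more *passes*. The last incumbent is $x^{\nu+1}$. A pass uses a fraction $r\in[r_0,r_{\max}]\subset(0,1)$ and has three steps.

1. For each row and each sign of the coefficients, split the margins at $\hat x$ into a positive and a negative list. Zeros may go to either list. The *thresholds* $\delta_>$ and $\delta_<$ are the $r$-quantiles of the absolute values in these lists. An empty list has no threshold.
2. *Lock* each term with margin $>\delta_>$ by setting $z_{ij}=1$. *Drop* each term with margin $<-\delta_<$ by setting $z_{ij}=0$.
3. Solve (3) globally with these variables fixed, and make the solution the new incumbent.

**Floored IDSA-PIP** is the same method with each threshold $\delta$ replaced by $\max(\delta,\bar\delta)$, for a constant $\bar\delta>0$.

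The inequalities in step 2 are strict, as in [1, Algorithm 3], and Theorem 3 uses this. The incumbent, with $z_{ij}=H(g^{\varepsilon_\nu}_{ij}(\hat x))$, is feasible in its own pass. Hence the optimal values of successive passes do not decrease.

The $r$-quantile of $n$ sorted numbers may be any value between those of ranks $\max(1,\lfloor rn\rfloor)$ and $\min(n,\lceil rn\rceil+1)$. Repeated values may be counted once or with multiplicity. For a row whose coefficients all have one sign, this gives two facts.

**(L1)** If all margins are equal, no term is locked.

**(L2)** If the row has $N\ge3/(1-r_{\max})$ terms with distinct positive margins, the term with the largest margin is locked.

For (L2), note that $\lceil rN\rceil+1<rN+2\le N-1$.

## 3 The Simulation: Dilations and Nearest Points

A *two-counter machine* has finitely many states, one of them halting, and two counters with values in $\{0,1,2,\dots\}$. For each nonhalting state $a$ and each pattern $\zeta\in\{0,+\}^2$ of zero and positive counters, it has a transition $e=(a,\zeta)$. The transition leads to a state $a^+(e)$. It increments, keeps, or (if positive) decrements each counter.

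Let $\tau(m)\in\{1,2,\dots,\infty\}$ be the number of transitions until halting, starting from a fixed nonhalting state with counters $(m,0)$. By Minsky [16, Chapter 14], there is a machine for which $\{m\mid\tau(m)<\infty\}$ is undecidable. We fix such a machine, an integer $p\ge3$ and a rational $\lambda_+>1$.

**Control vectors.** Give all states and transitions distinct labels $\pi$ among the unit vectors

$$
\Big(\frac{k^2-1}{k^2+1},\ \frac{2k}{k^2+1}\Big),\qquad k=1,2,\dots,
$$

using $k=1$ for the halting state. Choose $\Delta\in(0,1]$ such that distinct labels have inner product at most $1-\Delta$. Choose a positive integer $G$ with $G^2\Delta>8$. For states $a$ and transitions $e=(a,\zeta)$, define vectors in $\mathbb Q^6$ by

$$
\alpha_a=G(\pi_a,\pi_a,0),\qquad\beta_e=G(0,\pi_a,\pi_e),\qquad\gamma_e=G(\pi_{a^+(e)},0,\pi_e).
$$

**Registers.** Take a positive integer $n_0$ with $n_0^2\ge\lambda_+^p$, and let

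$$
v=(1,0),\qquad v_0=\frac{(1,n_0)}{1+n_0^2},\qquad v_1=\frac{(1,2n_0)}{1+4n_0^2}.
$$

For $\chi\in\{0,1\}$ we have $v^\top v_\chi=\|v_\chi\|^2\triangleq\kappa_\chi$, and $\kappa_1<\kappa_0<\lambda_+^{-p}$. Put $\mu=\kappa_1/\kappa_0<1$.

Each transition $e$ receives bits $\chi_1,\dots,\chi_4$. The pair $(\chi_{2i-1},\chi_{2i})$ is $(1,0)$, $(0,0)$ or $(0,1)$ according as $e$ increments, keeps or decrements counter $i$. Let $\Xi_\zeta$ be the set of $\xi\in[0,1]^4$ such that, for $i=1,2$,

$$
\xi_{2i-1}=\xi_{2i}\ \text{ if }\zeta_i=0,\qquad \xi_{2i-1}\le\mu\xi_{2i}\ \text{ if }\zeta_i=+.
$$

Define the following finite unions of rational polytopes in $\mathbb R^{14}$:

$$
\begin{aligned}
S_0&=\{(\alpha_a,\xi_1v,\dots,\xi_4v)\mid a\text{ a state},\ \xi\in[0,1]^4\},\\
S_1&=\{(\beta_e,\xi_1v,\dots,\xi_4v)\mid e=(a,\zeta),\ \xi\in\Xi_\zeta\},\\
S_2=\dots=S_{p-1}&=\{(\gamma_e,\xi_1v_{\chi_1(e)},\dots,\xi_4v_{\chi_4(e)})\mid e\text{ a transition},\ \xi\in[0,1]^4\}.
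\end{aligned}
$$

Their subscripts are read modulo $p$. A point $(\alpha_a,\xi_1v,\dots,\xi_4v)$ *encodes* the configuration $(a,m_1,m_2)$ if $0<\xi_l\le\lambda_+^{-p}$ for all $l$ and $\xi_{2i-1}=\mu^{m_i}\xi_{2i}$ for $i=1,2$. Let $w^0(m)$ encode the initial configuration with $\xi=\lambda_+^{-p}(\mu^m,1,1,1)$.

Let $\ell\in\{0,1\}^{14}$ select the first coordinate of each of the three blocks of the control vector. The halting label has first coordinate $0$. Every other label has first coordinate at least $3/5$, and $G\ge3$. So on $\bigcup_kS_k$ we have $\ell^\top w=0$ at the points of $S_0$ with halting state, and $\ell^\top w\ge1$ at all other points.

**Proposition 1.** Let $w^0=w^0(m)$ and $1\le\lambda_\nu\le\lambda_+$ for all $\nu\ge0$. For $0\le\nu<p\tau(m)$, the point $\lambda_\nu w^\nu$ has a unique nearest point $w^{\nu+1}$ in $S_{\nu+1}$. The point $w^{pk}$ encodes the configuration after $k$ transitions. In particular, $\ell^\top w^\nu\ge1$ for $\nu<p\tau(m)$, and $\ell^\top w^{p\tau(m)}=0$ if $\tau(m)<\infty$.

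*Proof.* It suffices to follow $p$ steps from a point that encodes a nonhalting configuration $(a,m_1,m_2)$. Let $e$ be the transition that applies.

In the steps below, each register $\xi_l$ is multiplied by at most $p$ ratios and so stays in $(0,1]$. The four register blocks therefore contribute between $0$ and $16$ to any squared distance under consideration.

All control vectors have the same norm. With $e'=(a',\zeta')$, their relevant inner products are

$$
\begin{aligned}
\alpha_a^\top\beta_{e'}&=G^2\pi_a^\top\pi_{a'},&\beta_e^\top\gamma_{e'}&=G^2\pi_e^\top\pi_{e'},\\
\gamma_e^\top\gamma_{e'}&=G^2\big(\pi_{a^+(e)}^\top\pi_{a^+(e')}+\pi_e^\top\pi_{e'}\big),&\gamma_e^\top\alpha_{a'}&=G^2\pi_{a^+(e)}^\top\pi_{a'}.
\end{aligned}
$$

A control vector that does not maximize the inner product adds at least $2G^2\Delta>16$ to the squared distance. Hence a nearest point always maximizes it.

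In the step to $S_1$, this leaves the four transitions out of $a$. The dilated register vector lies in the closed set $\Xi_\zeta$ for exactly one $\zeta$, the true pattern. So the nearest point has control vector $\beta_e$ and keeps the dilated registers.

In the step to $S_2$, the control vector is $\gamma_e$. The projection of $\xi v$ on the line $\mathbb Rv_\chi$ is $\xi v_\chi$, so again the registers are only dilated. The same holds in the steps to $S_3,\dots,S_{p-1}$.

In the step to $S_0$, the control vector is $\alpha_{a^+(e)}$, and $\xi v_\chi$ projects to $\kappa_\chi\xi v$. Over the cycle, $\xi_l$ has been multiplied by $\Lambda\kappa_{\chi_l}<1$, where $\Lambda$ is the product of the $p$ ratios. Thus $\xi_{2i-1}/\xi_{2i}$ has been multiplied by $\mu$, $1$ or $\mu^{-1}$, as $e$ prescribes. ∎

## 4 Lower Bounds for the Iterative Shrinkage Methods

Reducing $\varepsilon$ by the factor $\lambda_\nu$ dilates the rescaled iterate $x/\varepsilon$ by $\lambda_\nu$, and the proximal term selects a nearest point. To apply Proposition 1, we must also force the algorithm to visit $S_0,\dots,S_{p-1}$ in turn. We first describe an instance common to both versions and then give a clock for each.

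### 4.1 The common instance

Write $x=(t,h,s,w)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^{14}$. Given distinct *clock vectors* $u_0,\dots,u_{p-1}\in\mathbb Q^2$ and rationals $T,W>0$, let

$$
Y=\bigcup_k\{u_k\}\times S_k,\qquad[t,y]\triangleq(t,0,ty),\qquad C=\{[t,y]\mid0\le t\le T,\ y\in Y\},
$$

$$
x^*=(T,1,0,-W\ell),\qquad X=(C\setminus\{0\})\cup\{x^*\}.
$$

A point $[t,(u_k,w)]$ with $t>0$ has *phase* $k$.

**The basic rows.** The set $C\cup\{x^*\}$ is a finite union of rational polytopes, say $\bigcup_k\{x\mid f_{kl}(x)\ge0\text{ for all }l\}$. Let $P$ be a rational box containing it. By distributivity, the union is described by the rows

$$
\sum_kH(f_{k,l(k)}(x))\ge1,
$$

one for each choice function $l(\cdot)$. The further row $-H(-t)\ge0$ says that $t>0$. Together these rows define $X$. The corresponding feasible set in (3) is $X\cap\{t\ge\varepsilon_\nu\}$.

We pad these rows so that PIP treats them exactly. Suppose that a row has $n$ terms, with common coefficient $\psi=\pm1$. Let $M\ge1$ bound their absolute margins for $x\in P$ and $\varepsilon\le\varepsilon_0$. Choose $N'$ with $\lfloor r_0N'\rfloor>n$. Append terms with coefficient $\psi$ and constant inner functions $\pm(M+\varepsilon_0+k)$ for $k=1,\dots,N'$, and add $\psi N'$ to the right side.

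The row keeps its meaning. Each of its two lists now has $N'$ distinct absolute values above $M$ and at most $n$ other entries. So both thresholds exceed $M$. Only constant terms are ever fixed, and they are fixed at their true values.

**The objective.** There are no Heaviside terms in the objective, and

$$
\theta(x)=c(x)=-Kt+K'h-\frac{\rho q}2s_2^2,\qquad q\ge0.
$$

Since $h=0$ on $C$, the coefficient $K'$ sets $c(x^*)$ without affecting $c$ on $C$. Given $\bar\rho\ge\rho$, choose a rational $R$ with $R^2\ge1+\|y\|^2$ on $Y$, and put

$$
E=\bar\rho\,TR^2\big(q+(1+\lambda_+)^2\big).
$$

**Lemma 2.** Let $K>E$ and $c(x^*)\ge1$. Let $y=(u,w)\in Y$, $1<\lambda\le\lambda_+$ and $0<\lambda\varepsilon\le T$. Put $\Phi(x)=c(x)-\frac\rho2\|x-[\lambda\varepsilon,y]\|^2$. The following three statements hold.

**(A)** For $y'\in Y$, we have $\Phi([t,y'])\le-Kt$ and $\Phi([\varepsilon,y'])\ge-(K+E)\varepsilon$.

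**(B)** For closed $Y'\subseteq Y$, the maximizers of $\Phi([t,y'])$ over $t\in[\varepsilon,T]$ and $y'=(u',w')\in Y'$ are the points with $t=\varepsilon$ that minimize

$$
q(u'_2)^2+\|u'-\lambda u\|^2+\|w'-\lambda w\|^2.\tag{4}
$$

**(C)** The point $x^*$ is the only local maximizer of $c$ on $X$. Every other $x\in X$ has $\|x-x^*\|\ge1$ and $c(x)<c(x^*)-1$.

*Proof.* We have

$$
\Phi([t,y'])=-Kt-\frac\rho2\Big(qt^2(u_2')^2+\|t(1,y')-\lambda\varepsilon(1,y)\|^2\Big).
$$

At $t=\varepsilon$ the bracket is at most $\varepsilon^2R^2(q+(1+\lambda)^2)$, which gives (A).

For $t\ge0$, the derivative in $t$ is at most $-K+\rho\lambda\varepsilon R^2<0$. At $t=\varepsilon$ the bracket equals $\varepsilon^2$ times (4), plus a constant. This gives (B).

On $C\setminus\{0\}$, the function $c$ is negative and increases strictly along each ray toward the origin. The point $x^*$ is separated from $C$ by its coordinate $h=1$. This gives (C). ∎

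Fix a bound $D_0$ on $\|w'-\lambda w\|^2$ for $w,w'\in\bigcup_kS_k$ and $1\le\lambda\le\lambda_+$. It does not depend on the clock vectors. We will choose $\lambda_0\in[\lambda_-,\lambda_+]$ and set $T=\varepsilon_{-1}\triangleq\lambda_0\varepsilon_0$. With $w^\nu$ from Proposition 1, the intended trajectory is

$$
\bar x^\nu=\big[\varepsilon_{\nu-1},\,(u_{\nu\bmod p},\,w^\nu)\big],\qquad0\le\nu\le p\tau(m).
$$

The starting point $x^0(m)\triangleq\bar x^0$ is rational, admissible and computable from $m$.

### 4.2 The PIP version: a linear objective

Here the clock consists of four redundant constraints. They do not change the problem, but the quantile rule turns them into restrictions on the next step. A fifth redundant constraint blocks $x^*$ until the machine halts.

**Theorem 3.** Fix rationals $\varepsilon_0,\bar\rho>0$, $1<\lambda_-\le\lambda_+$ and $0<r_0\le r_{\max}<1$. There is an instance of (1) in $\mathbb R^{18}$ with rational data, linear $\theta$, all $\psi_{ij}=\pm1$, and a point $x^*$ as in Lemma 2(C), such that the following holds. Take any $\rho\in(0,\bar\rho]$, any schedule that starts at $\varepsilon_0$ and satisfies (2), and any run of IDSA-PIP from $x^0(m)$.

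**(A)** If $\tau(m)=\infty$, the run converges to the infeasible point $0$.

**(B)** If $\tau(m)<\infty$, the run is regular, $x^\nu\ne x^*$ for $\nu<4\tau(m)$, and $x^\nu=x^*$ for $\nu>4\tau(m)$.

*Proof.* **The instance.** Take $p=4$, $q=0$, $\lambda_0=\lambda_+$ and $W=T$. Choose a positive integer $U$ with $2U^2>D_0$, and let

$$
u_0=(U,0),\qquad u_1=(0,U),\qquad u_2=-u_0,\qquad u_3=-u_1.
$$

Choose an integer $N\ge3/(1-r_{\max})$ and rationals $1/\lambda_-<b<b_1<\dots<b_N<1$. Choose rationals $K$ and $K'$ with

$$
K>\frac E{1-b_N},\qquad c(x^*)\ge1+\frac{\bar\rho}2\max_{x\in C}\|x^*-x\|^2.\tag{5}
$$

For $j$ modulo $4$ and $k=1,\dots,N$, define the linear function

$$
L_{jk}(x)=\frac{b_k+2}2\,t+\frac{\big((b_k-2)u_j+(b_k+2-2b)u_{j+1}\big)^\top s}{2U^2}.
$$

Then $L_{jk}(x^*)>T$. On $C\setminus\{0\}$ its values are as follows.

| phase of $x$ | $j$ | $j+1$ | $j+2$ | $j+3$ |
|---|---|---|---|---|
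| $L_{jk}(x)/t$ | $b_k$ | $2+b_k-b$ | $2$ | $b$ |

To the padded basic rows, add four *timing rows* and one *exit row*, without padding:

$$
-\sum_{k=1}^NH(-L_{jk}(x))\ge-N\quad(j=0,\dots,3),\qquad\qquad\sum_{k=1}^NH(t+k\,\ell^\top w)\ge0.
$$

These five rows hold for all values of their binary variables, so dropping their terms has no effect. Locking a timing term imposes $L_{jk}(x)\ge\varepsilon$. Locking an exit term imposes $t+k\,\ell^\top w\ge0$. This last inequality holds on $C$ and fails at $x^*$, where its left side is $T-3kT$.

**One step of the simulation.** Suppose that $\nu<4\tau(m)$ and $x^\nu=\bar x^\nu$. Write $i=\nu\bmod4$, $\varepsilon=\varepsilon_\nu$ and $\lambda=\lambda_\nu$. Consider a pass of iteration $\nu$ whose incumbent is $\bar x^\nu$ or $\bar x^{\nu+1}$ and has $\ell^\top w>0$. We claim that the pass returns $\bar x^{\nu+1}$.

First, $\bar x^{\nu+1}$ is feasible in the pass. This is clear if it is the incumbent. Otherwise the incumbent has phase $i$. The margins in timing row $i+1$ are then all equal, and so are those in row $i+2$. By (L1), these two rows lock nothing. In rows $i-1$ and $i$, the margins at $\bar x^{\nu+1}$ are $\varepsilon$ and $(1+b_k-b)\varepsilon$ respectively, so $\bar x^{\nu+1}$ satisfies any locks there. It also satisfies all exit terms.

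Next we identify two locks that are certainly present. The exit margins at the incumbent are distinct and positive, so (L2) excludes $x^*$. The margins of timing row $i$ are

$$
(\lambda b_k-1)\varepsilon\ \text{ at }\bar x^\nu,\qquad(1+b_k-b)\varepsilon\ \text{ at }\bar x^{\nu+1}.
$$

In both cases they are distinct and positive, so (L2) imposes $L_{iN}(x)\ge\varepsilon$.

A feasible point of phase $i$ or $i+3$ therefore has $t\ge\varepsilon/b_N$. By Lemma 2(A) and (5), its value is at most

$$
-K\varepsilon/b_N<-(K+E)\varepsilon\le\Phi(\bar x^{\nu+1}).
$$

For the remaining phases $i+1$ and $i+2$, we apply Lemma 2(B). Since

$$
\|u_{i+2}-\lambda u_i\|^2-\|u_{i+1}-\lambda u_i\|^2=2\lambda U^2>D_0,
$$

the minimum of (4) over these two phases is attained only in phase $i+1$. By Proposition 1, it is attained only at $w'=w^{\nu+1}$. This proves the claim.

By induction, $x^\nu=\bar x^\nu$ for all $\nu<4\tau(m)$. Since $Y$ is bounded and $\varepsilon_\nu\to0$, part (A) follows.

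**The exit.** Let $\tau=\tau(m)<\infty$. The first pass of iteration $4\tau-1$ returns $\bar x^{4\tau}$. The next pass belongs either to the same iteration or to iteration $4\tau$. Its incumbent has $\ell^\top w=0$, so the exit margins are all equal and no exit term is locked.

All timing margins are positive at $x^*$, so $x^*$ is feasible in this pass. By (5) its value is positive, whereas all points of $C\setminus\{0\}$ have negative value. Thus the pass returns $x^*$. Every later pass also returns $x^*$, which is its incumbent and the unique global solution of (3).

**Regularity.** The thresholds of the basic rows exceed $1$. By the table and the choice of $b,b_1,\dots,b_N$, no margin of the five added rows vanishes at any incumbent. Only finitely many passes precede the arrival at $x^*$. From then on, these margins have absolute value at least $T-\varepsilon_0>0$. So all thresholds are bounded away from zero.

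Finally, the inner functions with negative coefficients are $-t$, the functions $-L_{jk}$, and nonzero constants. None of them vanishes at $x^*$. ∎

### 4.3 The full IP version: a concave quadratic objective

Full IP has no locks, so we let the schedule drive the clock.

**Lemma 4.** Let $\{\lambda_k\}_{k\in\mathbb Z}$ be a positive sequence with least period $p$. There are a rational $q>0$ and distinct vectors $u_k\in\mathbb Q^2$, indexed modulo $p$, such that

$$
D_k(j)\triangleq q\,(u_{j,2})^2+\|u_j-\lambda_ku_k\|^2
$$

satisfies $D_k(j)>D_k(k+1)+D_0$ whenever $j\not\equiv k+1$.

*Proof.* For $\vartheta\in(0,1)$, define a $p$-periodic positive sequence by

$$
\log\sigma_{k+1}=\sum_{n\ge0}\vartheta^{n+1}\log\lambda_{k-n}.
$$

It satisfies $\sigma_{k+1}=(\lambda_k\sigma_k)^\vartheta$. If $j\not\equiv k$, then $\log\sigma_j-\log\sigma_k$ is a nonzero power series in $\vartheta$, because $j-k$ is not a period. So we can fix a small $\vartheta$ for which $\sigma_0,\dots,\sigma_{p-1}$ are distinct.

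Let $f$ be a function on $(0,\infty)$ with $f'(\sigma)=\sigma^{1/\vartheta}$. It is strictly convex, and $f'(\sigma_{k+1})=\lambda_k\sigma_k$. Hence $f(\sigma)-\lambda_k\sigma_k\sigma$ has the unique minimizer $\sigma_{k+1}$.

Add a constant to $f$ so that $2f(\sigma_j)\ge\sigma_j^2$ for all $j$, and put

$$
u_j=\Big(\sigma_j,\ \sqrt{(2f(\sigma_j)-\sigma_j^2)/q}\,\Big).
$$

As $q\to\infty$,

$$
D_k(j)=\lambda_k^2\sigma_k^2+2\big(f(\sigma_j)-\lambda_k\sigma_k\sigma_j\big)+O(1/q).
$$

Fix an integer $q$ so large that $k+1$ is the unique minimizer of $D_k$ for each $k$. These finitely many strict inequalities survive a small rational perturbation of the $u_j$. Multiplying all $u_j$ by a large integer then makes every gap exceed $D_0$. ∎

**Theorem 5.** Fix a rational $\rho>0$, fractions $0<r_0\le r_{\max}<1$, and a strictly decreasing rational schedule whose ratios are periodic with least period $p\ge3$. There is an instance of (1) in $\mathbb R^{18}$ with rational data, concave quadratic $\theta$, and a point $x^*$ as in Lemma 2(C), on which each of the three algorithms behaves as follows from $x^0(m)$.

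**(A)** If $\tau(m)=\infty$, the run converges to the infeasible point $0$.

**(B)** If $\tau(m)<\infty$, the run is regular, and $x^\nu=x^*$ exactly when $\nu>p\tau(m)$.

Only one nonconstant inner function has a negative coefficient, and all thresholds exceed $1$ in every run.

*Proof.* Extend the ratios periodically to all integers, which defines $\lambda_0$. Let $\lambda_+$ be the largest ratio. Use the padded basic rows only, with $q$ and the clock vectors from Lemma 4. Take $\bar\rho=\rho$ and $K>E$. Choose $W$ and then $K'$ so that

$$
W\ge T+\frac{K+E}\rho,\qquad c(x^*)=\frac\rho2\|x^*\|^2\ge1.
$$

Because of the padding, every pass solves (3) globally. It therefore suffices to treat IDSA-IP.

Suppose that $x^\nu=\bar x^\nu$, and write $\varepsilon=\varepsilon_\nu$ and $\lambda=\lambda_\nu$. By the choice of $c(x^*)$,

$$
\Phi(x^*)=\rho\,(x^*)^\top\bar x^\nu-\frac\rho2\|\bar x^\nu\|^2=\rho\lambda\varepsilon\,\big(T-W\ell^\top w^\nu\big)-\frac\rho2\|\bar x^\nu\|^2.\tag{6}
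$$

If $\nu<p\tau(m)$, then Lemma 2(B), Lemma 4 and Proposition 1 show that $\bar x^{\nu+1}$ is the unique maximizer of $\Phi$ on $C\cap\{t\ge\varepsilon\}$. Since $\ell^\top w^\nu\ge1$, equation (6) gives

$$
\Phi(x^*)<-(K+E)\varepsilon\le\Phi(\bar x^{\nu+1}).
$$

Hence $x^{\nu+1}=\bar x^{\nu+1}$, and (A) follows by induction.

If $\nu=p\tau(m)$, then $\ell^\top w^\nu=0$, and (6) gives

$$
\Phi(x^*)\ge-\tfrac\rho2\lambda\varepsilon TR^2\ge-E\varepsilon>-K\varepsilon.
$$

By Lemma 2(A), $x^{\nu+1}=x^*$. The run stays at this unique global maximizer. It is regular because $t=T>0$ there. ∎

### 4.4 Consequences

**Corollary 6.** In the setting of Theorem 3 or Theorem 5, the following two statements hold.

**(A)** No algorithm decides from $x^0$ whether the limit of the run satisfies LSI. The same is true for feasibility of the limit, for its local optimality, and for regularity of the run.

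**(B)** For every computable function $B:\mathbb N\to\mathbb N$ there is a rational starting point, of bit length $L$ say, whose run is regular and reaches $x^*$ in finitely many iterations, but satisfies

$$
\|x^\nu-x^*\|\ge1\quad\text{and}\quad\theta(x^\nu)<\theta(x^*)-1\qquad\text{for all }\nu\le B(L).
$$

*Proof.* The inner function $-t$ violates LSI at $0$. So for the starting point $x^0(m)$, each property in (A) is equivalent to $\tau(m)<\infty$.

Suppose that (B) fails. By Lemma 2(C), every halting input $m$ then has $x^\nu=x^*$ for some $\nu\le B(L)$, where $L$ is the length of $x^0(m)$. This implies $\tau(m)\le B(L)$. Running the machine for $B(L)$ steps would therefore decide halting. ∎

We add two remarks. First, a termination test on $\|x^{\nu+1}-x^\nu\|$ does not avoid the difficulty. Until the machine halts, the steps decay geometrically, uniformly in $m$. Such a test stops every sufficiently long simulation at distance at least $1$ from the only local maximizer.

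Second, [1, Theorem 7] asserts that accumulation points are feasible under the threshold hypothesis alone. Theorem 5(A) shows that this assertion also needs a sign condition at the limit.

## 5 The Computable Case: Linear Objectives and Floored Thresholds

The clock of Theorem 3 uses thresholds of order $\varepsilon_\nu$, and the clock of Theorem 5 uses curvature of $c$. We now show that uncomputability disappears when both are absent. The reason is that the rescaled iterates then have a monotone quantity of their own, namely their norm.

**Theorem 7.** Let $c$ be linear and $\rho>0$, and let (2) hold. For IDSA-IP and for floored IDSA-PIP, the following two statements hold.

**(A)** For every run there are $x^\infty$, $d$ and $\nu_0$ such that $x^{\nu+1}=x^\infty+\varepsilon_\nu d$ for all $\nu\ge\nu_0$. If $x^\infty$ satisfies LSI, then $d=0$.

**(B)** Suppose also that all data and parameters are rational, that the ratios $\lambda_\nu$ are periodic, and that each integer program returns its lexicographically smallest optimal $x$. For PIP, put zeros in the positive list, use the quantile of rank $\lceil rn\rceil$, and control the passes as in [1, Algorithm 3]. (There the number of passes is capped, and $r$ is updated by comparing optimal values.) Then $x^\infty$, $d$ and $\nu_0$ are computable from the input. Consequently LSI at the limit is decidable. When it holds, a computable function of the input length bounds the number of iterations needed to reach the limit.

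*Proof.* (A) Let $(x^{\nu+1},z^\nu)$ solve the last integer program of iteration $\nu$, and put $V_\nu=c(x^{\nu+1})+\omega_0(z^\nu)$.

*Step 1: a comparison inequality.* There is $R_0>0$ such that, for $\nu\ge1$,

$$
V_\nu-\frac\rho2\|x^{\nu+1}-x^\nu\|^2\ \ge\ c(x)+\omega_0(z^{\nu-1})-\frac\rho2\|x-x^\nu\|^2\tag{7}
$$

for all $x\in Q_{z^{\nu-1}}(\varepsilon_\nu)$ with $\|x-x^\nu\|\le R_0$.

For IDSA-IP this is immediate. For floored IDSA-PIP, choose $R_0$ so that no margin changes by more than $\bar\delta$ over a distance $R_0$, and consider the first pass. A term with $z^{\nu-1}_{ij}=1$ has nonnegative margin at $x^\nu$, so it is not dropped. A locked term has margin above $\bar\delta$ at $x^\nu$, so its margin at $x$ is nonnegative. Hence $x$ is feasible in this pass, with $z^{\nu-1}$ raised to $1$ on the locked terms. Later passes do not lower the optimal value, and (7) follows.

Taking $x=x^\nu$ in (7) shows that the bounded sequence $V_\nu$ is nondecreasing and that $x^{\nu+1}-x^\nu\to0$.

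*Step 2: types.* The *type* $F_\nu$ consists of $z^\nu$ and the set of inequalities of $Q_{z^\nu}(\varepsilon_\nu)$ that are tight at $x^{\nu+1}$. There are finitely many types. After discarding finitely many iterations, every type that occurs does so infinitely often.

For a type $F$ with binary vector $z$, write its tight inequalities as $B_Fx=b_F+\varepsilon b_F'$. Let $F(\varepsilon)$ be the part of $Q_z(\varepsilon)$ on which these equations hold. The set $\{(x,\varepsilon)\mid x\in F(\varepsilon)\}$ is closed and convex.

Let $\Pi_F$ be the orthogonal projector onto $\ker B_F$. Using the pseudoinverse, put $x_F=B_F^\dagger b_F$ and $d_F=B_F^\dagger b_F'$. Then

$$
x-\Pi_Fx=x_F+\varepsilon d_F\qquad\text{for }x\in F(\varepsilon).\tag{8}
$$

Optimality of $x^{\nu+1}$ on $Q_{z^\nu}(\varepsilon_\nu)$ gives $\Pi_{F_\nu}\nabla c=\rho\,\Pi_{F_\nu}(x^{\nu+1}-x^\nu)$. The right side tends to zero and each type recurs, so

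$$
\Pi_{F_\nu}\nabla c=0,\qquad\Pi_{F_\nu}(x^{\nu+1}-x^\nu)=0.\tag{9}
$$

Thus $c+\omega_0(z)$ takes a single value $c_F+\varepsilon c_F'$ on $F(\varepsilon)$. Moreover $c_F=\lim V_\nu$ for every type that occurs.

*Step 3: the steps are $O(\varepsilon_\nu)$.* The type $F_{\nu-1}$ occurs at $\varepsilon_{\nu-1}$ and at arbitrarily small $\varepsilon$. By convexity, $F_{\nu-1}(\varepsilon_\nu)$ is nonempty.

By Hoffman's bound [17], the distance to a nonempty polyhedron is at most the constraint violation times a constant that depends only on the constraint matrix. Hence $F_{\nu-1}(\varepsilon_\nu)$ contains a point within $O(\varepsilon_{\nu-1})=O(\varepsilon_\nu)$ of $x^\nu$. Substituting this point in (7) gives, for large $\nu$,

$$
\big(c'_{F_\nu}-c'_{F_{\nu-1}}\big)\varepsilon_\nu\ \ge\ \frac\rho2\|x^{\nu+1}-x^\nu\|^2-O(\varepsilon_\nu^2).
$$

The sequence $c'_{F_\nu}$ takes finitely many values. It is therefore eventually nondecreasing, and so eventually constant. The same inequality then gives $\|x^{\nu+1}-x^\nu\|=O(\varepsilon_\nu)$.

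By (2), the run converges to a point $x^\infty$, and the sequence

$$
y^\nu\triangleq(x^\nu-x^\infty)/\varepsilon_{\nu-1}
$$

is bounded. By closedness, $x^\infty\in F(0)$ for every type that occurs.

*Step 4: the norm of $y^\nu$ is monotone.* By convexity, $x^\infty+\varepsilon_\nu y^\nu$ lies in $F_{\nu-1}(\varepsilon_\nu)$. For large $\nu$, this point is within $R_0$ of $x^\nu$ and has value $V_\nu$. Substituting it in (7) gives

$$
\|y^{\nu+1}-\lambda_\nu y^\nu\|^2\le\|y^\nu-\lambda_\nu y^\nu\|^2.
$$

Expanding the squares, we obtain

$$
\lambda_\nu\|y^{\nu+1}-y^\nu\|^2\le(\lambda_\nu-1)\big(\|y^{\nu+1}\|^2-\|y^\nu\|^2\big).\tag{10}
$$

So $\|y^\nu\|$ is eventually nondecreasing, with a finite limit $\Gamma$, and $y^{\nu+1}-y^\nu\to0$.

*Step 5: $y^\nu$ becomes constant.* With $F=F_\nu$, equations (8) and (9) give

$$
y^{\nu+1}=d_F+\Pi_Fy^{\nu+1},\qquad(1-1/\lambda_\nu)\,\Pi_Fy^{\nu+1}=\Pi_F(y^{\nu+1}-y^\nu).
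$$

The second identity shows that $\Pi_{F_\nu}y^{\nu+1}\to0$. The first then shows that $\|d_F\|=\Gamma$ for every type that occurs. Since $d_F$ is orthogonal to $\ker B_F$, for large $\nu$ we have

$$
\Gamma^2\ge\|y^{\nu+1}\|^2=\Gamma^2+\|\Pi_Fy^{\nu+1}\|^2.
$$

Hence $y^{\nu+1}=d_{F_\nu}$ and $\|y^{\nu+1}\|=\Gamma$. By (10), $y^\nu$ is eventually equal to a constant $d$.

If $d\ne0$, then $b_F'\ne0$ for a recurring type $F$. So some term with $\psi_{ij}<0$ has $\phi_{ij}(x^{\nu+1})=-\varepsilon_\nu$ for infinitely many $\nu$. This term violates LSI at $x^\infty$.

(B) Under the stated rules, one outer iteration is a semialgebraic map $x^{\nu+1}=\Psi(x^\nu,\varepsilon_\nu)$. A description of $\Psi$ is computable by quantifier elimination over the reals [18]. The iterates are rational, since each solves a strictly concave quadratic program with rational data.

For $\nu=0,1,\dots$, compute $\tilde x$ and $\tilde d$ from

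$$
x^{\nu+1}=\tilde x+\varepsilon_\nu\tilde d,\qquad x^{\nu+2}=\tilde x+\varepsilon_{\nu+1}\tilde d.
$$

The run follows this formula forever if and only if

$$
\Psi(\tilde x+\lambda_k\varepsilon_k\tilde d,\ \varepsilon_k)=\tilde x+\varepsilon_k\tilde d\qquad\text{for all }k>\nu.\tag{11}
$$

On a residue class of $k$ modulo the period, $\lambda_k$ is constant and $\varepsilon_k$ decreases geometrically. Regard $\varepsilon_k$ as a real variable. The positive values at which the equation in (11) fails form a finite union of intervals, with computable algebraic endpoints. Either this set contains an interval $(0,\varepsilon')$, in which case (11) is false, or it has a computable positive lower bound, in which case only finitely many $k$ need to be tested. Thus (11) is decidable.

By (A), the test succeeds for some $\nu$, and this yields $x^\infty$, $d$ and $\nu_0$. LSI at the rational point $x^\infty$ can be checked directly. Finally, the maximum of $\nu_0+1$ over the finitely many valid inputs of a given length is a computable bound. ∎

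## 6 Summary

The hypotheses that the convergence theorems of [1] place on the limit cannot be replaced by an equivalent decidable condition on the input. Nor can those theorems be supplemented by a computable bound on the time needed to approach the limit. For IDSA-PIP this holds with a linear objective, affine inner functions and a geometric schedule. For IDSA-IP it holds with a concave quadratic objective and any rational schedule whose ratios have least period at least three.

For linear objectives, affine inner functions and periodic ratios, full IP or a positive floor under the PIP thresholds restores both decidability and a computable bound, given fixed tie-breaking. We leave open the case of IDSA-IP with a quadratic objective and ratios of period one or two, as well as the growth of the best bound in Theorem 7(B).
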